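\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue}

\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LME}{L_{\mathrm{ME}}}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Maximum entropy group knockoffs via data processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

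\begin{document}
\maketitle

\begin{abstract}
Group knockoffs make it possible to select sets of correlated variables with
false discovery rate control, but they are costly to optimize when the groups
are large. \citet{chu2024} showed that, if the groups depend on each other only
through a few key variables, it is enough to solve the maximum entropy problem
for the keys.

We give a short proof of this theorem. The block matrix calculations of the
original argument are replaced by two uses of the data processing inequality:
mutual information cannot increase when the non-key variables are deleted, nor
when they are drawn again from the keys. The proof covers the log-determinant
loss under the linearity condition that is implicit in the original argument,
and which we show cannot be omitted. For the mutual information loss, it covers
every distribution of the features.
\end{abstract}

\section{Introduction}

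Many studies record a large number of variables in the hope of finding the few
that matter for an outcome. The knockoff filter \citep{barber2015,candes2018}
makes such a selection with false discovery rate control, by letting each
variable compete against a synthetic copy. In genome-wide association studies,
neighboring variants are often too similar to be told apart, and one selects
groups of them instead, using the group knockoffs of \citet{dai2016} and
\citet{katsevich2019}.

Knockoffs are not unique, and power depends on which ones are used.
\citet{candes2018} suggested minimizing the mutual information between the
variables and their copies. This maximum entropy (ME) criterion was developed by
\citet{gimenez2019} and \citet{spector2022}. For Gaussian variables it is a
log-determinant program, whose number of unknowns grows quadratically with the
group sizes. To reduce the cost, \citet{chu2024} construct knockoffs for a few
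key variables per group and fill in the others by conditional sampling, much as
\citet{sesia2019} do for hidden Markov models. They prove that, under a
conditional independence assumption, the resulting knockoffs are valid (their
Theorem 1) and lose nothing in terms of the ME criterion (their Theorem
2).\footnote{Our references to the statements and proofs of \citet{chu2024}
follow the arXiv version.}

This paper is about the second, and main, of these results. The only earlier
proof we know of is the original one \citep[Section S5]{chu2024}. It changes
variables in the joint covariance matrix, maximizes the determinant over three
families of blocks in turn, and then computes the covariance of the sampled
knockoffs to check that it meets the three resulting conditions. We compare the
sampled knockoffs $\tX$ directly with an arbitrary competitor $X'$. With a star
marking the key variables, the comparison reads
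\begin{equation}\label{eq:chain}
  I(X;X')\;\ge\; I(X^\star;X'^\star)\;\ge\; I(X^\star;\tX^\star)\;\ge\; I(X;\tX).
\end{equation}
The middle inequality is the hypothesis that the key knockoffs are optimal, and
the outer two are the data processing inequality. There is no need to identify
the optimal covariance matrix.

The tools are classical. Data processing, and its consequence that sufficient
statistics preserve mutual information, can be found in
\citet[Sections 2.8--2.9]{cover2006}; \citet{james2017} discuss the reduction of
two variables at once, which is the form that appears here. Our contribution is
to observe that the theorem of \citet{chu2024} is an instance of this principle.

Section \ref{sec:problem} sets up group knockoffs and the two forms of the ME
criterion. Section \ref{sec:ci} describes the construction and states the
theorems, and section \ref{sec:linear} examines the one assumption that we make
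explicit. The supplement contains complete proofs, including those of the two
facts about mutual information that we use.

\section{Problem statement}\label{sec:problem}

Let the $p$ features in $X$ be partitioned into groups $X_1,\ldots,X_g$, let
$X_{-\gamma}$ collect the features outside group $\gamma$, and let $Y$ be a
response. A random vector $\tX$ is a {\bf group knockoff} for $X$ if
$\tX\ind Y\mid X$ and if the law of $(X,\tX)$ is unchanged when $X_\gamma$ and
$\tX_\gamma$ are swapped for all $\gamma$ in any set of groups. Every
swap-invariant law with the correct first marginal is realized by a group
knockoff: sample the second component given the first, ignoring $Y$. Optimizing
over knockoffs therefore means optimizing over these laws.

The general form of the ME criterion \citep[Definition 3.2]{spector2022} is to
minimize the {\bf mutual information} $I(X;\tX)$. Here $I(U;V)\in[0,\infty]$ is
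the Kullback--Leibler divergence of the joint law of $(U,V)$ from the product of
its marginals.

The second-order form involves only covariances. Whenever these appear, we take
$X$ to be centered with covariance $\bSigma\succ0$. Swap invariance then gives
\[
  \Cov\big((X,\tX)\big)=\bG_{\bS}=
  \begin{bmatrix}\bSigma&\bSigma-\bS\\ \bSigma-\bS&\bSigma\end{bmatrix},
\]
where $\bS$ is symmetric and block-diagonal along the groups. We call any such
$\bS$ \emph{feasible} if $\bG_{\bS}\succeq0$, that is, if
$0\preceq\bS\preceq2\bSigma$. The goal is to minimize the
{\bf log-determinant loss}
\[
  \LME(\bS)=-\log\det\bG_{\bS}
\]
over feasible matrices. (A singular $\bSigma$ would make this loss identically
$+\infty$, leaving nothing to prove.) As noted by \citet{gimenez2019}, the two
forms agree for Gaussian pairs:
\begin{equation}\label{eq:gauss}
  (X,\tX)\sim\N(\bzero,\bG_{\bS})
  \quad\Longrightarrow\quad
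  I(X;\tX)=\tfrac12\LME(\bS)+\log\det\bSigma .
\end{equation}

We need one other fact. Say that $(U',V')$ comes from $(U,V)$ by \emph{separate
processing} if, given $(U,V)$, the vectors $U'$ and $V'$ are independent, the law
of $U'$ depends only on $U$, and the law of $V'$ depends only on $V$. Deleting
coordinates from $U$ and from $V$ is one example.

\begin{lem}[Data processing]\label{lem:dp}
If $(U',V')$ comes from $(U,V)$ by separate processing, then
$I(U';V')\le I(U;V)$.
\end{lem}

\noindent Both \eqref{eq:gauss} and Lemma \ref{lem:dp} are verified in
supplemental section \ref{sec:facts}.

\vspace*{.55cm}
\noindent{\huge\sc Methods}

\section{Reducing the problem to key variables}\label{sec:ci}

Split each group as $X_\gamma=(X^\star_\gamma,X^\dagger_\gamma)$, and write
$X^\star=(X^\star_1,\ldots,X^\star_g)$ for the key variables and
$X^\dagger=(X^\dagger_1,\ldots,X^\dagger_g)$ for the others. The following
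property and Algorithm \ref{alg:key} are due to \citet{chu2024}.

\begin{definition}\label{def:gk}
The vector $X$ has group-key conditional independence if
$X^\dagger_\gamma\ind X_{-\gamma}\mid X^\star_\gamma$ for every $\gamma$.
\end{definition}

\noindent In this case the law of $X^\dagger_\gamma$ given $X^\star$ depends only
on $X^\star_\gamma$, and we denote it by $F_\gamma(\cdot\mid X^\star_\gamma)$.

\begin{algorithm}[ht]
\caption{Group knockoffs from key variables \citep[Algorithm 2]{chu2024}}
\label{alg:key}
\begin{algorithmic}[1]
  \STATE Using only $X^\star$ and fresh randomness, draw a group knockoff
         $\tX^\star$ for $X^\star$.
  \STATE With fresh randomness for each $\gamma$, draw
         $\tX^\dagger_\gamma\sim F_\gamma(\cdot\mid\tX^\star_\gamma)$.
  \STATE \textbf{Output:} $\tX=(\tX^\star,\tX^\dagger)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:valid}
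If $X$ has group-key conditional independence, the output of Algorithm
\ref{alg:key} is a group knockoff for $X$.
\end{thm}

The proof, in supplemental section \ref{sec:pf1}, rests on the same factorization
as that of \citet{chu2024}: given all the keys, $X$ and $\tX$ are filled in
independently and by the same rule. In the language of section \ref{sec:problem},
this says that $(X,\tX)$ comes from $(X^\star,\tX^\star)$ by separate processing,
which is also what is needed for optimality. Below, $\bSigma^\star$,
$\bG^\star_{\bS^\star}$ and $\LME^\star$ are the objects of section
\ref{sec:problem} formed from $X^\star$ in place of $X$.

\begin{thm}\label{thm:opt}
Let $X$ have group-key conditional independence, and let $\tX$ be the output of
Algorithm \ref{alg:key}.
\begin{enumerate}
\item[\rm(a)] If $\tX^\star$ minimizes $I(X^\star;\tX^\star)$ among group
  knockoffs for $X^\star$, then $\tX$ minimizes $I(X;\tX)$ among group knockoffs
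  for $X$.
\item[\rm(b)] Suppose that $\E[X^\dagger\mid X^\star]=\bA X^\star$ for some
  matrix $\bA$, as is the case for Gaussian $X$. Let $\bG_{\bS}$ and
  $\bG^\star_{\bS^\star}$ be the covariance matrices of $(X,\tX)$ and
  $(X^\star,\tX^\star)$. If $\bS^\star$ minimizes $\LME^\star$, then $\bS$
  minimizes $\LME$.
\end{enumerate}
\end{thm}

Part (b) is Theorem 2 of \citet{chu2024}, with the linearity that their proof
uses written out (see section \ref{sec:linear}). Part (a) is its counterpart for
arbitrary distributions, including discrete ones such as those of genotypes. Both
follow from \eqref{eq:chain}, as shown in supplemental section \ref{sec:pf2}.
Section \ref{sec:more} records the explicit form and the uniqueness of the
minimizer, and treats second-order sampling and multiple knockoffs.

\vspace*{.55cm}
\noindent{\huge\sc Results}

\section{The role of linearity}\label{sec:linear}

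\citet{chu2024} introduce $\LME$ for Gaussian variables, and do not repeat a
distributional assumption in the statement of their theorem. Their proof,
however, turns conditional independence into identities between covariance
matrices, a step that is justified when conditional means are linear. The two
covariance identities at the end of their Section S5 say that, with $\bA$ the
matrix of least squares coefficients of $X^\dagger$ on $X^\star$,
\begin{equation}\label{eq:uncorr}
  (X^\star,\tX^\star),\quad R=X^\dagger-\bA X^\star,\quad
  \tilde R=\tX^\dagger-\bA\tX^\star
  \quad\text{are uncorrelated with one another.}
\end{equation}
Our proof of part (b) uses linearity only to obtain \eqref{eq:uncorr}, so it
applies in every case in which the original proof does.

The assumption cannot simply be deleted. Take two groups,
$(X_1^\star,X_1^\dagger)$ and $X_2^\star$, where the keys are jointly Gaussian
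with mean zero, unit variances and correlation $\sqrt{3/8}$, and where
\[
  X_1^\dagger=\big((X_1^\star)^2-1\big)/\sqrt2 .
\]
Definition \ref{def:gk} holds because $X_1^\dagger$ is a function of $X_1^\star$.
Run Algorithm \ref{alg:key} with jointly Gaussian $(X^\star,\tX^\star)$ and
$\bS^\star=\diag(s_1,s_2)$. By the Gaussian moment formulas, $X_1^\dagger$ and
$\tX_1^\dagger$ are uncorrelated with $(X^\star,\tX^\star)$, have unit variances,
and have covariance $(1-s_1)^2$. Together with
$\det\bG^\star_{\bS^\star}=\det(\bS^\star)\det(2\bSigma^\star-\bS^\star)$, this
gives
\begin{align*}
  \LME^\star(\bS^\star)&=-\log\Big(s_1s_2\big[(2-s_1)(2-s_2)-\tfrac32\big]\Big),\\
  \LME(\bS)&=\LME^\star(\bS^\star)-\log\big(1-(1-s_1)^4\big).
\end{align*}
The convex function $\LME^\star$ has zero gradient at the strictly feasible point
$s_1=s_2=\frac12$, which therefore minimizes it. At this point
$\partial\LME/\partial s_1=-\frac8{15}$, so a slightly larger $s_1$ yields valid
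group knockoffs with a strictly smaller $\LME$. For general distributions, then,
the log-determinant statement is false, and part (a) takes its place.

\section{Discussion}

The validity and the ME optimality of knockoffs built from key variables follow
from a single fact: the original and the knockoff vectors are completed from
their keys independently and by the same rule. Using the same rule preserves swap
invariance, and applying it independently adds no mutual information.

The proof of Theorem \ref{thm:opt}(a) applies to any measure of dependence that
satisfies Lemma \ref{lem:dp}. It makes no claim about the SDP and MVR criteria
also studied by \citet{chu2024}. Like the original theorem, it requires
Definition \ref{def:gk} to hold exactly, whereas in genetic data this property is
only an approximation.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
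\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\noindent{\Huge\sc Supplementary information}

\section{Proof of Theorem \ref{thm:valid}}\label{sec:pf1}

Reveal $X^\star$, and then $X^\dagger_1,\ldots,X^\dagger_g$ in turn. By
Definition \ref{def:gk}, each $X^\dagger_\gamma$ has law
$F_\gamma(\cdot\mid X^\star_\gamma)$ given what precedes it. Conditioning also on
$\tX^\star$ changes nothing, because $\tX^\star$ is drawn from $X^\star$ alone.
In view of step 2 of the algorithm, the law of $(X^\dagger,\tX^\dagger)$ given
$(X^\star,\tX^\star)$ is therefore
\begin{equation}\label{eq:fill}
  \prod_{\gamma=1}^g F_\gamma(dx^\dagger_\gamma\mid X^\star_\gamma)\;
  \prod_{\gamma=1}^g F_\gamma(d\tilde x^\dagger_\gamma\mid\tX^\star_\gamma).
\end{equation}
A swap of groups preserves the law of $(X^\star,\tX^\star)$ and only reorders the
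factors of \eqref{eq:fill}, so it preserves the law of $(X,\tX)$. The algorithm
uses only $X$ and fresh randomness, so $\tX\ind Y\mid X$. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{sec:pf2}

\paragraph{Part (a).}
Let $X'$ be any group knockoff for $X$. We check the three inequalities in
\eqref{eq:chain}. The first is Lemma \ref{lem:dp}, applied to the deletion of the
non-key coordinates. The second holds because $(X^\star,X'^\star)$ is
swap-invariant and $\tX^\star$ is optimal. The third is Lemma \ref{lem:dp} again,
since by \eqref{eq:fill} the pair $(X,\tX)$ comes from $(X^\star,\tX^\star)$ by
separate processing. \qed

\paragraph{Part (b).}
By \eqref{eq:fill} and linearity, the residuals $R=X^\dagger-\bA X^\star$ and
$\tilde R=\tX^\dagger-\bA\tX^\star$ are independent with mean zero given
$(X^\star,\tX^\star)$. Hence \eqref{eq:uncorr} holds. The claim concerns only
covariance matrices, so we may replace $(X,\tX)$ by a $\N(\bzero,\bG_{\bS})$
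pair. The three vectors in \eqref{eq:uncorr} then become independent, so that
$X=(X^\star,\bA X^\star+R)$ and $\tX=(\tX^\star,\bA\tX^\star+\tilde R)$ still
come from their keys by separate processing.

Now let $\bT$ be feasible, and draw $X'$ so that
$(X,X')\sim\N(\bzero,\bG_{\bT})$. The outer inequalities in \eqref{eq:chain} hold
as before. The pair $(X^\star,X'^\star)$ has law
$\N(\bzero,\bG^\star_{\bT^\star})$, where $\bT^\star$ is the submatrix of $\bT$
on the keys. In particular $\bT^\star$ is feasible for the key problem, so
$\LME^\star(\bT^\star)\ge\LME^\star(\bS^\star)$, which by \eqref{eq:gauss} is the
middle inequality. Applying \eqref{eq:gauss} to the two ends of \eqref{eq:chain}
gives $\LME(\bT)\ge\LME(\bS)$. \qed

\section{Two standard facts about mutual information}\label{sec:facts}

\paragraph{Proof of Lemma \ref{lem:dp}.}
We may assume $I(U;V)<\infty$, so that the law of $(U,V)$ has a density $f$ with
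respect to the product of its marginals. Let $Q$ be the law that $(U,V,U',V')$
would have if $U$ and $V$ were drawn independently from their marginals and then
processed by the same rules. The true law has density $f(U,V)$ with respect to
$Q$. Under $Q$, the vectors $U'$ and $V'$ are independent and have their true
marginals. The true law of $(U',V')$ thus has density $\E_Q[f(U,V)\mid U',V']$
with respect to the product of its marginals, and Jensen's inequality for
$\phi(t)=t\log t$ gives
\[
  I(U';V')=\E_Q\,\phi\big(\E_Q[f(U,V)\mid U',V']\big)
  \le\E_Q\,\phi\big(f(U,V)\big)=I(U;V). \tag*{\qedsymbol}
\]

\paragraph{Proof of \eqref{eq:gauss}.}
If $\bG_{\bS}\succ0$, the log-ratio of the $\N(\bzero,\bG_{\bS})$ density to the
$\N(\bzero,\diag(\bSigma,\bSigma))$ density at a point $\mathbf w$ is
\[
  \log\det\bSigma-\tfrac12\log\det\bG_{\bS}
  +\tfrac12\mathbf w^t\diag(\bSigma,\bSigma)^{-1}\mathbf w
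  -\tfrac12\mathbf w^t\bG_{\bS}^{-1}\mathbf w .
\]
Both quadratic forms have mean $2p$ under $\N(\bzero,\bG_{\bS})$, so they cancel
in expectation. If $\bG_{\bS}$ is singular, the joint law is carried by a proper
subspace, which is null for the product law, and both sides of \eqref{eq:gauss}
are $+\infty$. \qed

\section{Consequences and extensions}\label{sec:more}

Nothing in this section is needed for the proofs above.

\paragraph{The minimizer.}
In the setting of Theorem \ref{thm:opt}(b), list the keys first. Since
$\bS=\bSigma-\E[X\tX^t]$, property \eqref{eq:uncorr} gives
\[
  \bS=\begin{bmatrix}\bS^\star&\bS^\star\bA^t\\
      \bA\bS^\star&\bA\bS^\star\bA^t+\Cov(R)\end{bmatrix},
\]
which is the formula found by \citet{chu2024}. There is no other minimizer,
because $\LME$ is finite at small positive multiples of $\bI$ and is strictly
convex where it is finite. In particular, for Gaussian features and Gaussian
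sampling, solving the full problem and solving the key problem produce knockoffs
with the same distribution.

\paragraph{Second-order sampling.}
Suppose that $\N(\bzero,\bSigma)$ satisfies Definition \ref{def:gk}, and that its
Gaussian sampling rules are applied to a non-Gaussian $X$ with covariance
$\bSigma$. The output is a linear function of $X$ plus independent noise, so the
covariance of $(X,\tX)$ is the same as for Gaussian $X$. The conclusion of
Theorem \ref{thm:opt}(b) therefore still holds.

\paragraph{Multiple knockoffs.}
With $m$ copies \citep{gimenez2019}, swaps become permutations of the $m+1$
versions of each group, and $\bG_{\bS}$ has $m+1$ diagonal blocks $\bSigma$, with
$\bSigma-\bS$ in all other positions. Algorithm \ref{alg:key} draws the $m$ key
knockoffs jointly and completes each one independently, so \eqref{eq:fill} has
$m+1$ products. Let $I$ now denote the divergence of the joint law of $m+1$
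vectors from the product of their marginals, the total correlation of
\citet{watanabe1960}. The proofs in section \ref{sec:facts} apply with $m+1$
vectors in place of two, and the constant in \eqref{eq:gauss} becomes
$\frac{m+1}{2}\log\det\bSigma$. The proofs in sections \ref{sec:pf1} and
\ref{sec:pf2} then apply as well, with one residual for each of the $m+1$
vectors. Theorems \ref{thm:valid} and \ref{thm:opt} thus hold for every $m$.

\end{document}
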